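# Learning From Crowdsourced Labels Without Anchors: Optimal Rates for Coupled Cross-Entropy Minimization and Its Volume Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled cross-entropy minimization (CCEM) trains a classifier together with one confusion matrix per annotator. Its known finite-sample guarantee, due to Ibrahim, Nguyen and Fu (2023), needs both near-anchor points and near-class specialists. The squared error in that guarantee decays no faster than $S^{-1/4}$ in the number $S$ of labels. We obtain the rate $\tilde O(M/S+d/N)$ for $M$ annotators, $N$ items and $d$ network weights, with arbitrary dependence among the labels of an item. We then remove both anchors and specialists: with volume regularization, it suffices that one factor is approximately scattered on sets of positive mass. For the regularizer on the classifier outputs, a lower bound matches our guarantee up to logarithms, jointly in sample size, model size, scattering margin, slack and mass. The same argument improves the known robustness bound for minimum-volume nonnegative matrix factorization from the square root of the noise level to the noise level itself.

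## 1 Introduction

Labels collected from a crowd are noisy, and each annotator sees only part of the data. End-to-end (E2E) methods handle both problems by passing the output of a shared classifier through annotator-specific confusion matrices and fitting everything with one cross-entropy loss (Rodrigues & Pereira, 2018; Tanno et al., 2019). Ibrahim et al. (2023) named this criterion CCEM and gave its first finite-sample analysis. They also proposed two log-determinant regularizers, which they justified in the large-sample limit under the sufficiently scattered condition (SSC).

**Challenges.** Three questions remain. The first is the correct statistical rate. The second is whether finite samples suffice without anchor points or specialists. The third is how to set the regularization weight. The last two require stability of volume-based factorization under noise. The general bound available for minimum-volume factorization takes a square root of the noise level (Barbarino et al., 2025), which would destroy a fast rate.

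**Contributions.**

- **Fast rates for CCEM.** With near-anchors of positive mass and near-specialists, we improve the squared error from $S^{-1/4}$ to $\tilde O(1/S)$ when each item has boundedly many labels. The bias terms are squared, and the confidence level enters logarithmically (Theorem 1).
- **Finite-sample identifiability without anchors or specialists.** We prove finite-sample bounds for plain and regularized CCEM under a margin condition that is strictly weaker than the SSC (Theorems 2 and 3). The underlying stability estimate also sharpens the robustness theory of minimum-volume factorization (Theorem 4).
- **Lower bounds.** We show that the rate, the dependence on the margin and the required signal strength cannot be improved, apart from logarithms (Theorem 5).

**Notation.** See Appendix A.

## 2 Background

There are $N$ items $x_n$, $K\ge2$ classes and $M$ annotators. We observe a label $\hat y_n^{(m)}$ for each $(m,n)$ in a set $\mathcal S$ of size $S$. The model is
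$$\Pr(\hat y^{(m)}_n=k\mid x_n)=[A_m^\natural f^\natural(x_n)]_k. \tag{1}$$
Here $f^\natural(x)\in\Delta_K$ is the clean class posterior, and the confusion matrices $A_m^\natural$ are column-stochastic. CCEM minimizes
$$\mathcal L(\theta)=-\frac1S\sum_{(m,n)\in\mathcal S}\log[A_mf(x_n)]_{\hat y_n^{(m)}} \tag{2}$$
over $\theta=(\{A_m\},f)$, with every $A_m$ column-stochastic and $f$ in a class $\mathcal F$ of maps into $\Delta_K$.

**Classic Approaches.** Dawid & Skene (1979) and their successors estimate confusion matrices from agreement between annotators. Their guarantees typically use conditional independence, which we do not assume.

**CCEM-based Guarantees.** Theorem 1 of Ibrahim et al. (2023) assumes specialists and anchors of accuracy $\xi_1$ and $\xi_2$. It also assumes $\|A_m^\natural\|\le\sigma$ and that all true and modeled label probabilities are at least $1/\beta$. With probability $1-K/N^\alpha$, it bounds the squared errors of $\hat A_m$ and $\hat f$ by
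$$K\sigma^2(\eta_0+\xi_1+\xi_2)\quad\text{and}\quad K(\eta_0+\xi_1+\xi_2), \tag{3}$$
where $\eta_0^2$ is at least of order $\beta M^{3/2}N^\alpha/\sqrt S$. Their Theorems 2 and 3 use the SSC instead, but give no rate. Nguyen et al. (2023) obtain similar results for pairwise annotations, and Nguyen et al. (2024) extend the model to instance-dependent outliers.

**Other Related Works.** For a single annotator, Li et al. (2021) prove consistency of volume minimization. De Juan et al. (2026) give finite-sample guarantees for a different estimator, based on one-sided selective classification.

Noiseless identifiability under the SSC goes back to Huang et al. (2014), Fu et al. (2015) and Lin et al. (2015). The closest noisy results are those of Barbarino et al. (2025), discussed after Theorem 4, and Chen et al. (2021). The latter obtain error $\tilde O(n^{-1/2})$ for topic models with $n$ words per document, using an integrated likelihood and a perturbed SSC. That rate needs many observations per document, whereas an item here may have one label. Javadi & Montanari (2020) derive robustness of archetypal analysis from a quantitative uniqueness condition. Our margin is in the spirit of these last two works.

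## 3 Fast-Rate Identifiability of CCEM

We work under three assumptions.

**Assumption 1 (Sampling).** The set $\mathcal S$ is fixed. Each item has at most $L$ labels, and annotator $m$ supplies $S_m\ge S/(2M)$ labels. The $N$ tuples formed by an item and its labels are independent, $x_n\sim\mathcal D$, and (1) holds. The joint law of the labels of an item is otherwise arbitrary.

**Assumption 2 (Complexity).** There is a net of at most $e^H$ maps into $\Delta_K$ such that each $f\in\mathcal F$ satisfies $\sup_x\|f(x)-g(x)\|_1\le1/(KS)$ for some $g$ in the net.

**Assumption 3 (Approximation).** Some $\tilde f\in\mathcal F$ satisfies $\mathbb E\,\chi^2(A_m^\natural f^\natural(x)\,\|\,A_m^\natural\tilde f(x))\le\nu^2$ for every $m$.

A uniformly random $\mathcal S$ is covered by conditioning. By Chernoff's bound, it meets Assumption 1 with probability $1-\delta$ when $S\ge8M\log(2M/\delta)$, with $L=O(S/N+\log(N/\delta))$.

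Suppose a network has $d$ weights in $[-B,B]$ and is $\Lambda$-Lipschitz in them, from $\ell_\infty$ to the norm in Assumption 2. Then a grid gives $H\le d\log(1+B\Lambda KS)$. Under the conditions of Ibrahim et al. (2023), with uniform approximation error $\nu_0$, Assumption 3 holds with $\nu^2=\beta\sigma^2\nu_0^2$.

Fix $\delta\in(0,1)$ and put
$$\epsilon^2=\frac{MK^2\log(KS)+L\,(H+\log(3/\delta))}{S}+\nu^2. \tag{4}$$
For fixed $K$, $S\asymp NL$ and $\nu=0$, this is $\tilde O(M/S+d/N)$. A *solution* of a criterion means any feasible point whose objective is within $\epsilon^2$ of the infimum.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\|A_m^\natural\|\le\sigma$ for all $m$. Suppose that for each class $k$ there is an annotator $m_k$ with $\|A^\natural_{m_k}(k,:)-e_k^\top\|\le\xi_1$, and that $\Pr(\|f^\natural(x)-e_k\|\le\xi_2)\ge\mu>0$. Assume*
$$\kappa:=\xi_1+\xi_2+12\epsilon\sqrt{M/\mu}\le\frac1{8K}.$$
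*Then, with probability at least $1-\delta$, every solution of (2) admits a permutation matrix $\Pi$ such that*
$$\max_m\|\hat A_m-A_m^\natural\Pi\|_F^2\le(12\sigma K\kappa)^2,\qquad \mathbb E\|\hat f(x)-\Pi^\top f^\natural(x)\|^2\le(13K\kappa)^2 .$$

The proof is in Appendix B. Relative to (3), the small quantity $K(\eta_0+\xi_1+\xi_2)$ is squared, and $\eta_0$ is itself replaced by a term with a faster rate. No lower bound on the label probabilities is needed.

**Remark 1.** The mass $\mu$ does not appear in the earlier statement. Its proof applies a fixed-index tail bound, with failure probability $N^{-\alpha}$, at the anchor indices. That step is informative only when $\mu>N^{-\alpha}$, so our $1/\mu$ takes the place of their $N^\alpha$.

Some mass condition is needed. Let $K=2$, $M=1$ and $A_1^\natural=I$. Take three possible inputs, two of which are inexact anchors of mass $1/N$, and let $\mathcal F$ be unrestricted. With probability bounded away from zero, each anchor occurs exactly twice with conflicting labels. Then (2) has an exact minimizer in which a column of $\hat A_1$ is $(1/2,1/2)^\top$.

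## 4 Removing Anchors and Specialists via Scattering and Regularization

Let $\mathcal C_p=\{x\ge0:\mathbf 1^\top x\ge p\|x\|\}$. A set $\mathcal Z\subseteq\Delta_K$ satisfies the *SSC* if two conditions hold:

1. $\mathcal C_{\sqrt{K-1}}\subseteq\operatorname{cone}\mathcal Z$.
2. The only orthogonal matrices $Q$ with $\mathcal Z\subseteq\operatorname{cone}Q$ are permutations.

It satisfies the *$p$-SSC*, for $1\le p<\sqrt{K-1}$, if $\mathcal C_p\subseteq\operatorname{cone}\mathcal Z$ (Lin et al., 2015; Barbarino et al., 2025).

Classical identifiability proofs use these conditions to bound a determinant. We quantify that bound directly. Write $\operatorname{dist}(Y)=\min_\Pi\|Y-\Pi\|_F$.

**Definition 1 (Margin).** Suppose $\operatorname{conv}\mathcal Z$ contains a neighborhood of $\mathbf 1/K$ in $\Delta_K$. Let $\mathcal Y(\mathcal Z)$ be the set of $K\times K$ matrices with $Y\mathbf 1=\mathbf 1$ and $Yz\ge0$ for all $z\in\mathcal Z$. The set $\mathcal Z$ has *margin* $\gamma\in[0,1]$ if
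$$\log|\det Y|\le-\gamma\min\{\gamma,\operatorname{dist}(Y)\}\quad\text{for all }Y\in\mathcal Y(\mathcal Z).$$

**Proposition 1.**

*(a) If $\mathcal C_{\sqrt{K-1}}\subseteq\operatorname{cone}\mathcal Z$, then $\mathcal Z$ has margin $0$.*

*(b) The $p$-SSC implies margin $\frac14\min\{1,\sqrt{K-1-p^2}\}$. The set $\{e_1,\dots,e_K\}$ has margin $1/4$.*

*(c) A finite set as in Definition 1 has positive margin if and only if the permutations are the only maximizers of $|\det Y|$ on $\mathcal Y(\mathcal Z)$. This holds under the SSC, and also for some sets that violate it.*

With finite samples, the scattered points must carry mass. We ask only for mass in halfspaces, as in Tukey's (1975) notion of depth.

**Definition 2.** Let $\xi\ge0$ and $0<\mu\le1$. A measure $P$ on $\Delta_K$ is *$(\gamma,\xi,\mu)$-scattered* if some $\mathcal Z$ of margin $\gamma$ satisfies
$$P\{v:\ y^\top(v-z)\le\xi\|y\|\}\ge\mu\quad\text{for all }z\in\mathcal Z,\ y\in\mathbb R^K.$$

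It is enough that each ball of radius $\xi$ centered in $\mathcal Z$ has mass at least $\mu$. We apply the definition to
$$P_F=\text{law of }f^\natural(x),\qquad P_W=\frac1M\sum_a\|a\|_1^2\,\delta_{a/\|a\|_1},$$
where $a$ runs over the nonzero rows of all the $A_m^\natural$.

The anchor condition of Theorem 1 makes $P_F$ $(1/4,\xi_2,\mu)$-scattered. If $\xi_1\le1/(2\sqrt K)$, the specialist condition makes $P_W$ $(1/4,2\sqrt K\xi_1,1/(4M))$-scattered. If finitely many points in the support of a measure satisfy the SSC, then Definition 2 holds with a fixed $\gamma>0$, every $\xi>0$ and some $\mu=\mu(\xi)$.

Put $W=M^{-1/2}[A_1^\top,\dots,A_M^\top]^\top$, $\Sigma_W=W^{\natural\top}W^\natural$ and $\Sigma_F=\mathbb E f^\natural f^{\natural\top}$.

**Assumption 4 (Full rank).** $\Sigma_W\succeq s^2I$ and $\Sigma_F\succeq s^2I$ for some $s\in(0,1]$.

We measure error by
$$\operatorname{Err}=\min_\Pi\Big\{\frac1M\sum_m\|\hat A_m-A_m^\natural\Pi\|_F^2+\mathbb E\|\hat f(x)-\Pi^\top f^\natural(x)\|^2\Big\}.$$
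In the next two theorems, $C_0=(K/s)^{c_0}$ for a sufficiently large absolute constant $c_0$.

**Theorem 2.** *Let Assumptions 1–4 hold. Suppose one of $P_F,P_W$ is $(\gamma,\xi,\mu)$-scattered with $\gamma>0$, and the other is $(0,\xi,\mu)$-scattered. If $\eta:=\xi+\epsilon/\sqrt\mu\le\gamma^2/C_0$, then with probability at least $1-\delta$ every solution of (2) satisfies*
$$\operatorname{Err}\le C_0\,\eta^2/\gamma^2 .$$

Regularization removes the geometric condition on one factor. Up to additive constants, the two criteria of Ibrahim et al. (2023) are
$$\text{minimize }\ \mathcal L(\theta)-\lambda\mathcal R(\theta),\qquad \mathcal R_F=\log\det\Sigma_N(f),\quad \mathcal R_W=\log\det W^\top W, \tag{5}$$
where $\Sigma_N(f)=\frac1N\sum_nf(x_n)f(x_n)^\top$. Our main result treats both.

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\gamma,\lambda>0$. Suppose that either*

*(a) $P_F$ is $(\gamma,\xi,\mu)$-scattered and $\mathcal R=\mathcal R_F$, or*

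*(b) $P_W$ is $(\gamma,\xi,\mu)$-scattered and $\mathcal R=\mathcal R_W$.*

*If $\eta:=\xi+\epsilon^2/\lambda+\lambda/\mu\le\gamma^2/C_0$, then with probability at least $1-\delta$ every solution of (5) has $\operatorname{Err}\le C_0\eta^2/\gamma^2$. In particular, $\lambda=\epsilon\sqrt\mu$ gives*
$$\operatorname{Err}\le\frac{8C_0}{\gamma^2}\Big(\xi^2+\frac{\epsilon^2}{\mu}\Big).$$

The proofs are in Appendices D and E. In case (a), no annotator needs any skill beyond the collective rank condition, and no item needs to be nearly pure. The theorem also prescribes a weight of order $S^{-1/2}$, up to logarithms, when $\nu=0$ and the other parameters are fixed.

**Remark 2.** Scattering helps even when anchors exist. Let $K\ge3$, and let $P_F$ have a density bounded above and away from zero on $\Delta_K$. Near-anchors have mass of order $\xi_2^{K-1}$, so Theorem 1 gives at best $\epsilon^{4/(K+1)}$. Theorem 3 gives $\epsilon^{4/3}$, an exponent independent of $K$.

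To see this, take $\mathcal Z=\mathcal C_p\cap\Delta_K$ with $p^2=K-3/2$. No point of $\mathcal Z$ has two zero coordinates, so its second smallest coordinate is at least some $c_K>0$. If $z_k$ is the smallest coordinate and $\xi\le c_K/2$, then $\Delta_K$ contains the cylinder
$$\{z+u+t(e_k-\mathbf 1/K):\ u_k=\mathbf 1^\top u=0,\ \|u\|\le c_K/2,\ 0\le t\le\xi\}.$$
At least half of it has $y^\top u\le0$, so $\mu\gtrsim\xi$. Now choose $\xi=\epsilon^{2/3}$.

**Consequence for Minimum-Volume Factorization.** Let $\|\cdot\|_{1,2}$ denote the largest column norm.

**Theorem 4.** *Let $\|X-B^\natural Z^\natural\|_{1,2}\le\omega$, where $B^\natural$ has $K$ columns and $\sigma_K=\sigma_K(B^\natural)>0$. Suppose the columns of $Z^\natural$ lie in $\Delta_K$ and satisfy the $p$-SSC, and let $\gamma$ be as in Proposition 1(b). Let $(B^*,Z^*)$ minimize $\det B^\top B$ subject to $\|X-BZ\|_{1,2}\le\omega$ with $Z$ column-stochastic. There are absolute constants $c,c'>0$ such that*
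$$\omega\le c\,\frac{\gamma^2\sigma_K}{K^2}\quad\Longrightarrow\quad\min_\Pi\|B^*-B^\natural\Pi\|\le c'\,\frac{K^3\|B^\natural\|}{\gamma\,\sigma_K}\,\omega .$$

With $q^2=K-p^2$, Theorem 1 of Barbarino et al. (2025) requires $\omega\lesssim\gamma^4\sigma_KK^{-9/2}q^2/p^2$. It gives columnwise error of order
$$\frac{\|B^\natural\|}{\gamma}\Big(\frac{K^{7/2}p^2\,\omega}{q^2\sigma_K}\Big)^{1/2}.$$
Since $q^2/p^2\le K$, Theorem 4 has a larger range and a smaller bound throughout their range, up to absolute constants. Their separate result for nearly separable data has better dependence on $K$ than ours. Appendix G shows that our dependence on $\omega$ and $\gamma$ is optimal, in both the error and the threshold.

## 5 Lower Bounds

Let each item have exactly $L$ labels. Let $\mathcal F$ consist of all maps from a set of $O_K(d)$ inputs to $\Delta_K$. For fixed $K$ and $\delta$, we then have $\nu=0$ and $\epsilon^2=O((M/S+d/N)\log S)$.

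**Theorem 5.** *In each case below, every estimator satisfies the stated bound with probability at least an absolute constant, for some model in the class.*

*(a) Let $M\ge16$ and $d\ge8$. Over models with $s^2=1/(2K)$ in which both measures are $(1/4,0,1/(2K))$-scattered,*
$$\operatorname{Err}\ge c_K\min\{1,\ M/S+d/N\}.$$

*(b) Let $K=3$, $0<\gamma\le1/20$, $d\ge d_0$ and $d/N\le\mu\le1/(48\lceil\log d\rceil)$. Put*
$$\eta_-=\xi+\sqrt{d/(\mu N\log^5d)}.$$
*Over models with $s=1/10$ in which $P_F$ is $(\gamma,\xi,\mu)$-scattered,*
$$\operatorname{Err}\ge c\min\{1,\eta_-^2/\gamma^2\},\qquad\text{and}\qquad \operatorname{Err}\ge c\ \text{ if }\ \eta_-\ge\gamma^2/c .$$
*Here $c>0$ and $d_0$ are absolute constants.*

*(c) If $24$ divides $M$, part (b) holds with $\xi$ in place of $\eta_-$ even when $P_W$ must also be $(\gamma,\xi,\mu)$-scattered.*

Part (a) shows that (4) is the right rate. For $M\le Ld$, part (b) matches both the error bound and the condition $\eta\lesssim\gamma^2$ of Theorem 3(a), up to logarithms. Part (c) shows that the dependence on $\xi$ and $\gamma$ is also sharp in Theorems 2 and 3(b). We do not claim that the product $\epsilon^2/\mu$ is optimal in those two cases.

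## 6 Conclusion

CCEM and its volume-regularized variants recover the confusion matrices and the classifier at a near-minimax rate, without anchors, specialists or independent annotators. The main tool is a determinant margin that turns approximate nonnegativity into a linear error bound. Our results concern approximate global minimizers and do not show that gradient methods find them. The powers of $K$ and $1/s$ have not been optimized.

# Supplementary Material

## A Notation

$\Delta_K$ is the probability simplex, $e_k$ is a coordinate vector, and $\Pi$ is a permutation matrix. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|g\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}\|g(x)\|^2$. We write $t_-=\max\{-t,0\}$ and $\chi^2(p\|q)=\sum_k(p_k-q_k)^2/q_k$.

Let $\theta^\natural$ be the true parameter and $\tilde\theta=(\{A_m^\natural\},\tilde f)$. The fitting error is
$$\mathcal E(\theta)^2=\|Wf-W^\natural f^\natural\|_{\mathcal D}^2=\frac1M\sum_m\|A_mf-A_m^\natural f^\natural\|_{\mathcal D}^2 .$$
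The letter $C$ denotes a quantity at most $(K/s)^{O(1)}$, which may change from line to line.

## B Proof of Theorem 1

All the probability needed for Theorems 1–3 is contained in the following result, proved in Appendix C.

**Proposition 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, every feasible $\theta$ satisfies*
$$\tfrac1{16}\mathcal E(\theta)^2\le\mathcal L(\theta)-\mathcal L(\tilde\theta)+8\epsilon^2,\qquad\|\Sigma_N(f)-\mathbb Eff^\top\|_F\le4\epsilon .$$

On this event, a solution of (2) has $\mathcal E\le12\epsilon$.

**Averaging over anchors.** Let column $j$ of $F$ be the conditional mean of $f^\natural(x)$ given $\|f^\natural(x)-e_j\|\le\xi_2$. Define $\hat F$ from $\hat f$ using the same events. Both matrices are column-stochastic. Put $E_m=\hat A_m\hat F-A_m^\natural F$. By Jensen's inequality,
$$\sum_m\|E_me_j\|^2\le M\mathcal E^2/\mu\quad\text{for each }j.$$
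Let $G$ and $\hat G$ have $k$th rows $A^\natural_{m_k}(k,:)$ and $\hat A_{m_k}(k,:)$, and put $T=\hat G\hat F$. We have $T-I=(\hat G\hat F-GF)+(G-I)F+(F-I)$ and $\|F\|\le2$. Hence
$$\max_{k,j}|(T-I)_{kj}|\le\kappa,\qquad\|T-I\|_F\le2\sqrt K\kappa .$$

**Finding the permutation.** Choose $\ell(k)$ with $\hat F_{\ell(k),k}\ge1/K$. The entries of $\hat G$ lie in $[0,1]$, so
$$\frac{1-\hat G_{k,\ell(k)}}K\le\sum_\ell(1-\hat G_{k\ell})\hat F_{\ell k}=1-T_{kk}\le\kappa .$$
Thus $\hat G_{k,\ell(k)}\ge1/2$. For $j\ne k$ this gives $\hat F_{\ell(k),j}\le2T_{kj}\le2\kappa<1/K$, so $\ell$ is injective. Relabel the estimated classes so that $\ell(k)=k$.

The off-diagonal part of $\hat F$ now has Frobenius norm at most $4\sqrt K\kappa$. Also $(1-\hat F_{jj})^2\le(K-1)\sum_{k\ne j}\hat F_{kj}^2$. Therefore $\|\hat F-I\|_F\le4K\kappa\le1/2$ and $\|\hat F^{-1}\|\le2$.

**Putting together.** Since $\sigma\ge1$, the identity
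$$\hat A_m-A_m^\natural=\big(A_m^\natural(F-\hat F)+E_m\big)\hat F^{-1}$$
gives $\|\hat A_m-A_m^\natural\|_F\le2(5\sigma K\kappa+\sqrt K\kappa)\le12\sigma K\kappa$.

Similarly, $\hat G-I=(T-\hat F)\hat F^{-1}$ has norm at most $12K\kappa$. Finally,
$$\hat f-f^\natural=(\hat G\hat f-Gf^\natural)-(\hat G-I)\hat f+(G-I)f^\natural,$$
so $\|\hat f-f^\natural\|_{\mathcal D}\le\sqrt M\mathcal E+12K\kappa+\sqrt K\xi_1\le13K\kappa$. ∎

## C Proof of Proposition 2

We combine the classical likelihood-ratio bracketing argument (Wong & Shen, 1995) with the inequality of Finner (1992). The latter states that if $V_1,\dots,V_M\ge0$ are functions of independent variables, and each variable enters at most $L$ of them, then
$$\mathbb E\prod_mV_m^{1/L}\le\prod_m(\mathbb EV_m)^{1/L}. \tag{6}$$

**Brackets.** Let $\tau=1/(KS)$. Given $\theta$, choose a net element $g$ for $f$. Round the entries of $A_m$ up to multiples of $\tau$ to obtain $\bar A_m$, which takes at most $J=(KS+1)^{K^2}$ values. Write $p=A_mf$, $p^\natural=A_m^\natural f^\natural$ and $\bar p=\bar A_mg+\tau\mathbf 1$. Then $p\le\bar p\le p+3\tau\mathbf 1$, so
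$$\|\sqrt{\bar p}-\sqrt{p^\natural}\|^2\ge\tfrac12\|\sqrt p-\sqrt{p^\natural}\|^2-\tfrac3S\ge\tfrac18\|p-p^\natural\|^2-\tfrac3S .$$
Together with $\mathbf 1^\top\bar p\le1+3/S$, this yields
$$a_m(\bar A_m,g):=\mathbb E\sum_k\sqrt{\bar p_kp^\natural_k}\le1+\tfrac3S-\tfrac1{16}\|p-p^\natural\|_{\mathcal D}^2 . \tag{7}$$

**Uniform likelihood bound.** Define
$$V_m(g)=\max_{\bar A_m}\prod_{n:(m,n)\in\mathcal S}\frac{1}{a_m(\bar A_m,g)}\left(\frac{[\bar p(x_n)]_{\hat y_n^{(m)}}}{[p^\natural(x_n)]_{\hat y_n^{(m)}}}\right)^{1/2}.$$
Each product has mean one, because one annotator's labels belong to distinct items. Thus $\mathbb EV_m(g)\le J$. Apply (6), Markov's inequality and a union bound over the net. With probability at least $1-\delta/3$,
$$\sum_m\log V_m(g)\le\Gamma:=M\log J+L(H+\log(3/\delta))\quad\text{for all }g.$$
Using $p\le\bar p$, (7) and $S_m\ge S/(2M)$, we get
$$\tfrac S2\big(\mathcal L(\theta^\natural)-\mathcal L(\theta)\big)\le\Gamma+\sum_mS_m\log a_m\le\Gamma+3-\tfrac S{32}\mathcal E(\theta)^2. \tag{8}$$

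**Approximation.** For one label, the ratio of its probability under $\theta^\natural$ to its probability under $\tilde\theta$ has mean at most $1+\nu^2$. Apply (6) to each annotator's product of these ratios. By Markov's inequality, with probability at least $1-\delta/3$,
$$\mathcal L(\tilde\theta)-\mathcal L(\theta^\natural)\le\nu^2+L\log(3/\delta)/S.$$
Since $M\log J+3\le4MK^2\log(KS)$, this and (8) prove the first claim.

**Gram matrices.** For fixed $g$, the variable $\|\Sigma_N(g)-\mathbb Egg^\top\|_F$ has mean at most $N^{-1/2}$ and bounded differences $\sqrt2/N$. Apply McDiarmid's inequality and a union bound, and use $S\le NL$. With probability at least $1-\delta/3$, the variable is at most
$$N^{-1/2}\big(1+\sqrt{H+\log(3/\delta)}\big)\le2\epsilon$$
for all $g$. Replacing $g$ by $f$ costs at most $4\tau\le2\epsilon$. ∎

## D Proof of Theorem 2

We use two lemmas, proved in Appendices I and J. The first reduces the problem to a $K\times K$ matrix.

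**Lemma 1.** *Let Assumption 4 hold, and let $\theta$ be feasible with $\mathcal E=\mathcal E(\theta)\le s^2/2$. There is an invertible $Q$ with $Q^\top\mathbf 1=\mathbf 1$ and $\|Q\|,\|Q^{-1}\|\le C$ that has the following properties.*

*(i) $\|Q^{-1}(\mathbb Eff^\top)Q^{-\top}-\Sigma_F\|_F\le C\mathcal E$ and $\|Q^\top W^\top WQ-\Sigma_W\|_F\le C\mathcal E$.*

*(ii) $\sqrt{\operatorname{Err}}\le C(\mathcal E+\operatorname{dist}(G))$ for both $G=Q$ and $G=Q^{-\top}$.*

*(iii) If $P_F$ satisfies Definition 2 with the set $\mathcal Z$, then $Qz\ge-t\mathbf 1$ for all $z\in\mathcal Z$, where $t=C(\xi+\mathcal E/\sqrt\mu)$. The same holds for $P_W$ with $Q^{-\top}$ in place of $Q$.*

The second shows that a margin survives small violations of nonnegativity.

**Lemma 2.** *Let $\mathcal Z$ have margin $\gamma$. Let $G$ be invertible, with $G\mathbf 1=\mathbf 1$ or $G^\top\mathbf 1=\mathbf 1$. Suppose $Gz\ge-t\mathbf 1$ on $\mathcal Z$, where $0\le t\le1/K$. Then some $\rho\ge0$ satisfies*
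$$\log|\det G|\le K^2t-\gamma\min\{\gamma,\rho\},\qquad\operatorname{dist}(G)\le4K\rho+K^2t .$$

On the event of Proposition 2, $\mathcal E\le12\epsilon$. For $c_0$ large, Lemma 1 applies with $t\le C\eta\le1/K$. Apply Lemma 2 to $Q$ and to $Q^{-\top}$, using margin $\gamma$ for one and margin $0$ for the other. The two log-determinants sum to zero, so
$$\gamma\min\{\gamma,\rho\}\le2K^2t\le C\eta<\gamma^2 .$$
Hence $\rho\le C\eta/\gamma$, and one of the two matrices is within $C\eta/\gamma$ of a permutation. Lemma 1(ii) completes the proof. ∎

## E Proof of Theorem 3

Work on the event of Proposition 2, and note that $\epsilon\le\epsilon/\sqrt\mu\le\eta$. A solution $\hat\theta$ satisfies
$$\mathcal E^2/16\le9\epsilon^2+\lambda\big(\mathcal R(\hat\theta)-\mathcal R(\tilde\theta)\big). \tag{9}$$
Let $\Sigma=\Sigma_F$ in case (a) and $\Sigma=\Sigma_W$ in case (b).

**The comparator.** We claim that
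$$\mathcal R(\tilde\theta)\ge\log\det\Sigma-C\epsilon. \tag{10}$$
In case (b), $\mathcal R(\tilde\theta)=\log\det\Sigma$. In case (a), $\chi^2$ dominates squared Euclidean distance, so $\|\tilde f-f^\natural\|_{\mathcal D}\le\nu/s$. Thus $\|\Sigma_N(\tilde f)-\Sigma\|_F\le6\epsilon/s$ and $\Sigma_N(\tilde f)\succeq(1-6\epsilon/s^3)\Sigma$, which gives (10).

**A preliminary bound.** By Hadamard's inequality, both regularizers are nonpositive. Since $\log\det\Sigma\ge2K\log s$, (9) and (10) give $\mathcal E^2\le C(\epsilon^2+\lambda)$. Therefore $\mathcal E^2/\mu\le C\eta$. For $c_0$ large, Lemma 1 applies and its $t$ is at most $1/K$.

**The refined bound.** Let $G=Q$ in case (a) and $G=Q^{-\top}$ in case (b). By concavity,
$$\log\det X\le\log\det\Sigma+\operatorname{tr}\big(\Sigma^{-1}(X-\Sigma)\big)\quad\text{for }X\succeq0.$$
Apply this to $X=Q^{-1}\Sigma_N(\hat f)Q^{-\top}$ in case (a), and to $X=Q^\top\hat W^\top\hat WQ$ in case (b). Lemma 1(i) and Proposition 2 give
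$$\mathcal R(\hat\theta)\le\log\det\Sigma+2\log|\det G|+C(\mathcal E+\epsilon).$$
Substituting this, (10) and Lemma 2 into (9), we obtain
$$\mathcal E^2/16+2\lambda\gamma\min\{\gamma,\rho\}\le9\epsilon^2+C\lambda\big(\epsilon+\xi+\mathcal E/\sqrt\mu\big).$$
Use $C\lambda\mathcal E/\sqrt\mu\le\mathcal E^2/32+8C^2\lambda^2/\mu$. The result is
$$\mathcal E^2/32+2\lambda\gamma\min\{\gamma,\rho\}\le C\lambda\eta .$$

The first term gives $\mathcal E/\sqrt\mu\le C\sqrt{\eta\lambda/\mu}\le C\eta$, and so $t\le C\eta$. The second gives $\rho\le C\eta/\gamma$, because $C\eta<\gamma^2$. Lemma 2 and Lemma 1(ii) now give $\sqrt{\operatorname{Err}}\le C\eta/\gamma$. ∎

## F Proof of Theorem 4

Let $z_i$ and $z_i^*$ be the columns of $Z^\natural$ and $Z^*$. If $y^\top z_i\ge-t$ for all $i$, with $t\ge0$, then $y+t\mathbf 1$ lies in the dual cone of $\mathcal C_p$. By (12) below, $\|y+t\mathbf 1\|\le\mathbf 1^\top y+Kt$. Applying this to $y$, or to both $\pm y$, gives
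$$\min_iy^\top z_i\ge-t\ \Rightarrow\ \|y\|\le\mathbf 1^\top y+2Kt,\qquad\max_i|y^\top z_i|\le t\ \Rightarrow\ \|y\|\le2Kt. \tag{11}$$

**Change of basis.** Put $\tau=2\omega/\sigma_K$, so that $K^2\tau\le2c\gamma^2$, and let $R=(B^\natural)^\dagger B^*$. Since $\|B^*z_i^*-B^\natural z_i\|\le2\omega$, we have $Rz_i^*=z_i+n_i$ with $\|n_i\|\le\tau$.

If $y^\top R=0$, then (11) gives $\|y\|\le2K\tau\|y\|$, so $y=0$. Thus $Q=R^{-1}$ exists and $z_i^*=Q(z_i+n_i)$. The true pair is feasible, and $B^{*\top}B^*\succeq R^\top B^{\natural\top}B^\natural R$. Optimality therefore gives $|\det Q|\ge1$.

**Conditioning.** Put $w=Q^\top\mathbf 1-\mathbf 1$. From $\mathbf 1^\top z_i^*=1$ we get $|w^\top z_i|\le\tau(\sqrt K+\|w\|)$. By (11), first $\|w\|\le\sqrt K$, and then
$$|w^\top z_i|\le2\sqrt K\tau,\qquad\|w\|\le4K^{3/2}\tau .$$
Each row $q_k$ of $Q$ satisfies $q_k^\top z_i\ge-\tau\|q_k\|$. For small $c$, (11) gives
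$$\sum_k\sigma_k(Q)\le\sum_k\|q_k\|\le\frac{K+\mathbf 1^\top w}{1-2K\tau}\le K+1 .$$
Hence $\sum_k(\sigma_k(Q)-1-\log\sigma_k(Q))\le1$. Every summand is nonnegative, so $\|Q\|\le4$ and $\|R\|\le8$.

**Using the margin.** Let $G=Q-\mathbf 1w^\top/K$. Then $G^\top\mathbf 1=\mathbf 1$, $Gz_i\ge-6\tau\mathbf 1$ and $\|G-Q\|\le4K\tau$. Also
$$|\det G|=|\det Q|\,|1-w^\top R\mathbf 1/K|\ge1-32K\tau.$$
Lemma 2 gives $\gamma\min\{\gamma,\rho\}\le6K^2\tau+64K\tau<\gamma^2$. It follows that $\operatorname{dist}(G)=O(K^3\tau/\gamma)$. Since $\|R\|\le8$, some $\Pi$ satisfies $\|R-\Pi\|=O(K^3\tau/\gamma)$.

**The orthogonal component.** The matrix $E=B^*-B^\natural R$ is the projection of $B^*$ onto the orthogonal complement of the range of $B^\natural$. So $\|Ez_i^*\|\le2\omega$. For a unit vector $a$, the vector $y=Q^\top E^\top a$ satisfies $|y^\top z_i|\le2\omega+\tau\|y\|$. By (11), $\|y\|\le8K\omega$, and thus $\|E\|\le64K\omega$. The claim follows from $B^*-B^\natural\Pi=B^\natural(R-\Pi)+E$. ∎

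## G Proof of Theorem 5

### G.1 Part (a)

Take $K$ inputs of mass $1/(2K)$ with posteriors $e_1,\dots,e_K$, and $d$ further inputs of mass $1/(2d)$. For $t\le1/(2K)$ and a binary vector $b$, consider two families.

1. The $j$th further input has posterior $\mathbf 1/K+tb_j(e_1-e_2)$. All annotators report the true label.
2. The further inputs have posterior $\mathbf 1/K$. Each annotator $m\le\lfloor M/2\rfloor$ ignores the item and draws independent labels from $\mathbf 1/K+tb_m(e_1-e_2)$. The others report the true label.

All these models belong to the stated class. Within a family, the Kullback–Leibler divergences are $O_K(Nt^2)$ and $O_K(St^2)$, respectively. Also, $\sqrt{\operatorname{Err}}$ is a semi-distance, and a nonidentity permutation costs at least $2/K$ in $\operatorname{Err}$ on the anchors.

Let $r\ge8$ be the length of $b$. The Varshamov–Gilbert lemma gives $J+1$ vectors, with $J\ge2^{r/8}$, at pairwise Hamming distance at least $r/8$. Their models are separated by a constant times $t$ in $\sqrt{\operatorname{Err}}$. If the divergences are at most $\frac1{10}\log J$, Fano's inequality forces error at least half the separation with constant probability (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

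Choose $t^2=c_K\min\{1,d/N\}$ in the first family and $t^2=c_K\min\{1,M/S\}$ in the second. Taking the larger of the two bounds proves (a).

### G.2 Geometry for parts (b) and (c)

We quantify the rotated-triangle example familiar from the SSC literature. Work in the plane $\mathbf 1^\top z=1$, with dilations centered at $o=\mathbf 1/3$. Let $U_\alpha$ be the rotation by $\alpha$ about the axis $\mathbf 1$, and let $T_\alpha=U_\alpha\Delta_3$. Define
$$R^2=\frac{1+16\gamma^2}{1-8\gamma^2},\qquad\sec\phi=R .$$
Then $\phi\le\tan\phi\le5\gamma$. For $0<\alpha\le1$, put $\psi=\max\{\alpha,\phi\}$ and
$$\mathcal Z_0=T_0\cap RT_\psi,\qquad\mathcal Z_1=T_\alpha\cap RT_{\alpha-\psi},\qquad\omega=\min\{\alpha,\phi\}\tan\phi .$$

Write $O_0=I$ and $O_1=U_\alpha$. For $p^2=2-16\gamma^2$, the set $\mathcal C_p\cap\Delta_3$ is the intersection of $T_0$ with the $R$-dilate of its inscribed disc. Hence $O_i^\top\mathcal Z_i$ satisfies the $p$-SSC and has margin $\gamma$. The same is true of its vertex set.

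We claim that $\mathcal Z_0\subseteq(1+\omega)T_\alpha$. For $\alpha\ge\phi$, this follows from $R=\cos\phi+\sin\phi\tan\phi\le1+\omega$. For $\alpha<\phi$, let $n_\alpha$ be a facet normal of $T_\alpha$, scaled so that the facet is $\langle n_\alpha,z-o\rangle=1$. We have $n_\alpha\sin\phi=n_0\sin(\phi-\alpha)+n_\phi\sin\alpha$. So every $z\in\mathcal Z_0$ satisfies
$$\langle n_\alpha,z-o\rangle\le\frac{\sin(\phi-\alpha)+R\sin\alpha}{\sin\phi}=\cos\alpha+\sin\alpha\tan\phi\le1+\omega .$$
By symmetry, $\mathcal Z_1\subseteq(1+\omega)T_0$.

List six vertices for each $\mathcal Z_i$, with repetitions if needed, as $v_1,\dots,v_{12}$. Put $v_j(u)=v_j+u(o-v_j)$. This point lies in its own triangle for $0\le u\le1$, and in both triangles for $\omega\le u\le1$. Also $\|v_j(u)-v_j\|\le u$.

Let $A=(I+\mathbf 1\mathbf 1^\top)/4$. Its rows and columns lie in the inscribed disc, and $\sigma_3(A)=1/4$. Under hypothesis $i$, set
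$$A_m^\natural=AO_i,\qquad f^\natural=O_i^\top g,\qquad g(x)\in O_i\Delta_3 .$$
All annotators of an item report one common label, drawn from $Ag(x)$. We reserve three inputs of mass at least $1/6$ each, on which $g$ equals the three columns of $A$. This ensures Assumption 4 with $s=1/10$.

Since $\operatorname{dist}(U_\alpha)\ge\alpha$, the errors of any estimate under the two hypotheses satisfy
$$\sqrt{\operatorname{Err}_0}+\sqrt{\operatorname{Err}_1}\ge\alpha/6.$$
This holds even if only half of the annotators have the matrix $AO_i$. An estimate with $\operatorname{Err}<\alpha^2/144$ therefore determines $i$.

### G.3 Indistinguishability

**Case $\omega\le\xi$.** Use twelve inputs of mass $1/24$, with $g=v_j(\omega)$ under both hypotheses. Both models are $(\gamma,\xi,\mu)$-scattered in $P_F$, and their data laws coincide.

For part (c), let $A^{(j)}$ have the cyclic shifts of $v_j(\omega)$ as rows. Cyclic shifts commute with $O_i$, so $A^{(j)}O_i$ is doubly stochastic. Give this matrix to $M/24$ annotators for each $j$, and give $AO_i$ to the remaining half. Draw labels independently given $x$. Then $P_W$ is also scattered, and the data laws still coincide.

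**Case $\omega\le b/n^2$,** where $n=\lceil\log d\rceil$ and $b=\sqrt{d/(2n\mu N)}\le1$. Here we use moment-matching priors, as in Cai & Low (2011). For $J$ uniform on $\{0,\dots,n-1\}$, put
$$u^{\rm own}=b\sin^2\frac{\pi J}n,\qquad u^{\rm other}=b\sin^2\frac{\pi(J+1/2)}n .$$
Their moments agree below order $n$, because $n$ equally spaced points integrate trigonometric polynomials of degree below $n$ exactly. Moreover $\Pr(u^{\rm own}=0)=1/n$ and $u^{\rm other}\ge b/n^2\ge\omega$.

Create $d$ inputs of mass $w=2n\mu/d$ for each $v_j$. Their total mass is at most $1/2$, and the reserved inputs share the rest. On each new input, set $g=v_j(u)$ with an independent $u$. Under hypothesis $i$, use $u^{\rm own}$ if $v_j$ was listed for $\mathcal Z_i$, and $u^{\rm other}$ otherwise.

By Chernoff's bound, with prior probability at least $1-6e^{-d/(8n)}\ge7/8$, each vertex of $\mathcal Z_i$ is attained on at least $d/(2n)$ inputs. On that event, $P_F$ is $(\gamma,0,\mu)$-scattered.

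Consider an input observed $r$ times. Relative to $u=0$, its labels have likelihood ratio
$$\prod_{l=1}^r(1+u\zeta_l),\qquad\zeta_l=\frac{[A(o-v_j)]_{y_l}}{[Av_j]_{y_l}} .$$
Under $u=0$, the $\zeta_l$ are independent and centered. The numerator has absolute value at most $1/6$ and the denominator is at least $1/6$, so $|\zeta_l|\le1$. The elementary symmetric polynomials in the $\zeta_l$ are therefore orthogonal, and the one of degree $k$ has second moment at most $\binom rk$. By moment matching, the two mixtures for this input are within total variation
$$\tfrac12\Big(\sum_{k\ge n}b^{2k}\tbinom rk\Big)^{1/2}.$$

Now $\mathbb E\binom rk\le(Nw)^k/k!$ and $Nwb^2=1$. Given all the observed items, the mixtures factor over inputs. By Jensen's inequality, the full mixtures are within total variation $6d\sqrt{2/n!}$, which is at most $1/4$ for $d\ge d_0$.

The two error probabilities of any test thus sum to at least $3/4$. Discarding the two exceptional prior events leaves $1/2$. So some model in the class has $\operatorname{Err}\ge\alpha^2/144$ with probability at least $1/4$.

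**Choosing the angle.** For (b), let $\eta'=\max\{\xi,b/n^2\}$, which is of order $\eta_-$. For (c), let $\eta'=\xi$, which we may assume positive. Take $\alpha=1$ if $\eta'\ge25\gamma^2$, and $\alpha=\eta'/(5\gamma)$ otherwise. Since $\omega\le5\gamma\min\{\alpha,5\gamma\}\le\eta'$, one of the two cases applies. ∎

**Sharpness of Theorem 4.** The matrix $X=[v_1(\omega),\dots,v_{12}(\omega)]$ admits a $p$-SSC factorization with noise at most $\omega$ for both $B^\natural=I$ and $B^\natural=U_\alpha$. Under hypothesis $i$, use the coefficients $O_i^\top v_j$ for the vertices of $\mathcal Z_i$, and $O_i^\top v_j(\omega)$ for the others. Every method therefore has worst-case error at least of order $\omega/\gamma$ for small $\omega$. The error is at least a constant once noise of size $25\gamma^2$ is allowed.

## H Proof of Proposition 1

We use the duality formula (Barbarino et al., 2025, Section 2.1)
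$$\mathcal C_p^*=\{v:\mathbf 1^\top v\ge\sqrt{K-p^2}\,\|v\|\}+\mathbb R_+^K,\qquad1\le p\le\sqrt{K-1}. \tag{12}$$
For $K=2$, both sides equal $\mathbb R_+^2$.

**(a)** This is the classical argument of Huang et al. (2014) and Fu et al. (2015). By (12), each row $y$ of $Y$ has $\|y\|\le\mathbf 1^\top y=1$. Hadamard's inequality gives $|\det Y|\le1$. Equality forces $Y$ to be orthogonal, with $\mathcal Z\subseteq\operatorname{cone}Y^\top$. Under the SSC, such a $Y$ is a permutation.

**(b)** Put $q=\min\{\sqrt2,\sqrt{K-p^2}\}$, $g=\sqrt{q^2-1}=4\gamma$ and $h=g/q\le1/\sqrt2$. By (12), each row is $y=v+u$ with $a:=\mathbf 1^\top v\ge q\|v\|$ and $u\ge0$. For $\mathcal Z=\{e_1,\dots,e_K\}$, take $v=0$ and $q=\sqrt2$. Note that $0\le a\le1$ and $\mathbf 1^\top u=1-a$.

Let the subscript $-k$ denote deletion of coordinate $k$. By Cauchy–Schwarz, $v_k+g\|v_{-k}\|\le q\|v\|\le a$. Hence
$$1-y_k=(a-v_k)+\|u_{-k}\|_1\ge g\|y_{-k}\| .$$
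It follows that $1-y_k\ge h\|y-e_k\|\ge hd_y$ for every $k$, where $d_y=\min_j\|y-e_j\|$. Expanding $\|y\|^2$ gives
$$1-\|y\|^2=(a^2-\|v\|^2)+\sum_ku_k(a-v_k)+\sum_ku_k(1-y_k).$$
The middle sum is nonnegative, and $a^2+1-a\ge3/4$. Therefore
$$1-\|y\|^2\ge h^2a^2+(1-a)hd_y\ge\tfrac34h\min\{h,d_y\}.$$

Let $D$ be the sum of $d_y$ over the rows. By Hadamard's inequality and $\log\|y\|\le(\|y\|^2-1)/2$,
$$\log|\det Y|\le-\tfrac38h\min\{h,D\},\qquad\text{where }\tfrac38h\ge\gamma .$$
This proves the claim if $D\ge h$. It also does so if the rows have distinct nearest coordinate vectors, since then $\operatorname{dist}(Y)\le D$. In the remaining case, two rows are within $D<h$ of each other. Subtracting one from the other gives $|\det Y|\le1/\sqrt2\le e^{-\gamma^2}$.

**(c)** Necessity is immediate. For sufficiency, the admissible rows form the set
$$P=\{y:\mathbf 1^\top y=1,\ y^\top z\ge0\text{ for all }z\in\mathcal Z\}.$$
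It is a polytope, because $\mathcal Z$ is finite and surrounds $\mathbf 1/K$. So there is $\vartheta\in(0,1]$ such that every nonpermutation matrix whose rows are vertices of $P$ has $|\det|\le1-\vartheta$.

Write $Y=\mathbb EV$, where the rows of $V$ are independent random vertices. Let $r$ be the probability that $V$ is not a permutation. By multilinearity,
$$|\det Y|=|\mathbb E\det V|\le1-\vartheta r.$$

Two permutation matrices cannot differ in exactly one row. Resampling row $k$ therefore changes it with probability at most $2r$, so it equals some fixed vertex $v_k$ with probability at least $1-2r$. If $r<1/(2K+1)$, a union bound shows that $v_1,\dots,v_K$ form a permutation matrix. In that case $\operatorname{dist}(Y)\le2r\sqrt K\operatorname{diam}P$. Thus $r\ge c_P\min\{1,\operatorname{dist}(Y)\}$ for some $c_P>0$, and the margin is positive.

The SSC suffices by (a). For an example that violates it, let $w=(0.9,0.9,-0.8)$, and let $\mathcal Z$ be the vertex set of $\{z\in\Delta_3:w^\top z\ge0\}$. Then $P=\operatorname{conv}\{e_1,e_2,e_3,w\}$, and the argument above applies with $\vartheta=0.1$. However, $(1/6,1/6,2/3)$ belongs to $\mathcal C_{\sqrt2}$ and not to $\operatorname{cone}\mathcal Z$. ∎

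## I Proof of Lemma 1

Regress $f$ on $f^\natural$ by setting $Q=\mathbb E[ff^{\natural\top}]\Sigma_F^{-1}$ and $r=f-Qf^\natural$. Since $\mathbf 1^\top\Sigma_F=\mathbb Ef^{\natural\top}$, we have $\mathbf 1^\top Q=\mathbf 1^\top$.

The residual satisfies $\mathbb E[rf^{\natural\top}]=0$. This gives $\|Qf^\natural\|_{\mathcal D}\le1$, so $\|Q\|\le1/s$. It also gives
$$\mathcal E^2=\|(WQ-W^\natural)f^\natural\|_{\mathcal D}^2+\|Wr\|_{\mathcal D}^2 .$$
Thus $\|WQ-W^\natural\|_F\le\mathcal E/s\le s/2$ and $\sigma_K(WQ)\ge s/2$. Since $\|W\|\le\sqrt K$, we obtain $\sigma_K(W)\ge s^2/2$ and $\|Q^{-1}\|\le2\sqrt K/s$. Consequently,
$$\|r\|_{\mathcal D}\le2\mathcal E/s^2,\qquad\|W-W^\natural Q^{-1}\|_F\le2\sqrt K\,\mathcal E/s^2. \tag{13}$$

Part (i) follows from $\mathbb Eff^\top=Q\Sigma_FQ^\top+\mathbb Err^\top$ and the bound on $WQ-W^\natural$. Part (ii) follows from (13) and the identity $Q^{-1}-\Pi=Q^{-1}(\Pi^\top-Q)\Pi$.

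For (iii), Definition 2 implies
$$\mu\,(y^\top z+\xi\|y\|)_-^2\le\int(y^\top v)_-^2\,dP(v)\quad\text{for }z\in\mathcal Z.$$
If $P=P_F$ and $y$ is a row of $Q$, the integral is at most $\|r\|_{\mathcal D}^2$, because $f\ge0$. If $P=P_W$ and $y$ is a column of $Q^{-1}$, the integral equals $\|(W^\natural y)_-\|^2$. This is at most $\|W-W^\natural Q^{-1}\|_F^2$, because $W\ge0$. In both cases, (13) and $\|y\|\le C$ give $y^\top z\ge-C(\xi+\mathcal E/\sqrt\mu)$. ∎

## J Proof of Lemma 2

Let $G'=(G+t\mathbf 1\mathbf 1^\top)/(1+Kt)$. It has the same normalization as $G$, and $G'z\ge0$ on $\mathcal Z$. Either normalization gives $\mathbf 1^\top G^{-1}\mathbf 1=K$. By the matrix determinant lemma,
$$\det G'=(1+Kt)^{1-K}\det G .$$

Each row of $G'$ is nonzero, and it is nonnegative on a neighborhood of $\mathbf 1/K$ in $\Delta_K$. Hence $d=G'\mathbf 1$ has positive entries, and they sum to $K$. Put $D=\operatorname{diag}(d)$ and $Y=D^{-1}G'\in\mathcal Y(\mathcal Z)$. Let $\rho=\operatorname{dist}(Y)=\|Y-\Pi\|_F$. The AM–GM inequality gives $\det D\le1$, so
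$$\log|\det G|\le(K-1)\log(1+Kt)+\log|\det Y|\le K^2t-\gamma\min\{\gamma,\rho\}.$$

If $G\mathbf 1=\mathbf 1$, then $d=\mathbf 1$. Otherwise $d^\top Y=\mathbf 1^\top$, so $(d-\mathbf 1)^\top\Pi=d^\top(\Pi-Y)$ and $\|d-\mathbf 1\|\le K\rho$. In either case,
$$\|G'-\Pi\|_F\le\|D(Y-\Pi)\|_F+\|d-\mathbf 1\|\le2K\rho .$$
Finally, $G-\Pi=(1+Kt)(G'-\Pi)+t(K\Pi-\mathbf 1\mathbf 1^\top)$ has Frobenius norm at most $4K\rho+K^2t$. ∎
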